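# A short proof of the AMISE formula for kernel relative density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the expansion of Molanes-López and Cao (2008) for the mean integrated squared error of two kernel estimators of a twice continuously differentiable relative density. For the estimator based on ranks, the cost of estimating the reference distribution is obtained from the probability of a tie, without linearization or empirical process theory. For the estimator based on a smoothed reference distribution, the published statement needs a correction. Under the published conditions, and with a finite second moment for the auxiliary kernel, the expansion holds if and only if the auxiliary bandwidth is of smaller order than the main one. The moment condition cannot be omitted either.

**Keywords** Bandwidth · Grade density · Mean integrated squared error · Ties · Two-sample problem

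## 1 Introduction

Two populations can be compared by recording where the members of one fall on the percentile scale of the other. If $X_0$ and $X$ have distribution functions $F_0$ and $F$, this leads to the relative distribution and the relative density,

$$R(t)=P(F_0(X)\le t),\qquad r(t)=R'(t).$$

Kernel estimators of $r$ have been studied by Ćwik and Mielniczuk (1993), Gijbels and Mielniczuk (1995), Cao et al. (2000) and Handcock and Janssen (2002). See Holzmann and Meister (2026) for recent work on the related density ratio.

Ćwik and Mielniczuk (1993) expanded the mean integrated squared error (MISE) of the dominant part of the estimator. Theorem 1 of Molanes-López and Cao (2008) treats the whole estimator, as well as a smoothed version of it. Their proof splits the estimator into four terms (five for the smoothed version) and rests on twelve moment estimates, seven of which are stated without details. It also uses the Dvoretzky–Kiefer–Wolfowitz inequality.

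We do not split the rank-based estimator at all. Its MISE depends only on the law of one transformed observation and the law of the difference of two. That difference lives on the lattice $n^{-1}\mathbb Z$, where $n$ is the size of the reference sample. Its law is close to a discretization of a smooth density, except that the origin receives twice its share. This excess of ties produces the two-sample term of the formula. The smoothed estimator is then compared directly with the rank-based one.

Two ingredients of this argument are known. Writing the MISE in terms of differences of observations is a one-sample device; see Hjort (2026, Sect. 2) and Wand and Jones (1995, Sect. 2.6). The binomial law of a difference of transformed observations appears in the proof of Theorem 2 of Molanes-López and Cao (2008), on density functionals. There it supplies the moments in a seventh-order Taylor expansion, which gives a bias term analogous to our tie term. We integrate the binomial probabilities instead.

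Section 2 states the result. Its first part is the published one. Its second part has two added conditions, and Sect. 3 shows that the published statement is false if either is left out. The proofs are in Sect. 4.

## 2 Kernel relative density estimators

Let $X_{01},\dots,X_{0n}$ and $X_1,\dots,X_m$ be independent random samples from $F_0$ and $F$, with $m/n\to\lambda\in(0,\infty)$. The conditions of Molanes-López and Cao (2008) are as follows. Smoothness always refers to the whole real line.

- (F1) The densities $f_0$ of $F_0$ and $f$ of $F$ exist and are continuous.
- (F2) The third derivative of $f_0$ exists and is bounded.
- (R1) The density $r$ of $F_0(X)$ is of class $C^2$ and vanishes outside $[0,1]$.
- (K1) The kernel $K$ is a symmetric density on $[-1,1]$ with a bounded fourth derivative.
- (K2) The kernel $M$ is a symmetric density with finitely many discontinuities.
- (B1) $h\to0$ and $mh^3\to\infty$.
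- (B2) $h_0\to0$ and $nh_0^4\to0$.

Put $K_h(t)=h^{-1}K(t/h)$, $C(g)=\int_{\mathbb R}g^2$ and $d_K=\int x^2K(x)\,dx$, and define $d_M$ likewise. The two added conditions are:

- (K2′) $d_M<\infty$.
- (B2′) $h_0/h\to0$.

Let $F_{0n}$ be the empirical distribution function of the first sample. Let $\tilde F_{0n}(x)=n^{-1}\sum_i\mathbb M((x-X_{0i})/h_0)$, where $\mathbb M$ is the distribution function of $M$. The estimators are

$$\hat r_h(t)=\frac1m\sum_{j=1}^mK_h\big(t-F_{0n}(X_j)\big),\qquad \hat r_{h,h_0}(t)=\frac1m\sum_{j=1}^mK_h\big(t-\tilde F_{0n}(X_j)\big),$$

and $\mathrm{MISE}(\hat r)=E\int_0^1(\hat r-r)^2$.

**Theorem 1** (AMISE)

(a) *Under (F1), (R1), (K1) and (B1),*

$$\mathrm{MISE}(\hat r_h)=\frac{C(K)}{mh}+\frac14h^4d_K^2C(r'')+\frac{C(r)C(K)}{nh}+o\Big(\frac1{mh}+\frac1{nh}+h^4\Big).\tag{1}$$

(b) *If (F2), (K2), (K2′), (B2) and (B2′) also hold, then (1) holds for $\mathrm{MISE}(\hat r_{h,h_0})$.*

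*Remark 1* The proof of (a) uses less than (K1) and (B1). It is enough that $K$ be a symmetric Lipschitz density vanishing outside $[-1,1]$, that $h\to0$ and that $nh\to\infty$. This covers the Epanechnikov kernel, which (K1) excludes.

*Remark 2* Condition (B2′) follows from (B2) when $\liminf nh^4>0$, and from (B1) when $h_0=O(n^{-1/3})$. In particular, it is automatic at the optimal order $h\asymp n^{-1/5}$.

## 3 Necessity of the added conditions

The next result plays no part in the proof of Theorem 1. It shows that, for kernels $M$ with a finite second moment, Theorem 1(b) covers every case in which the published claim is true.

**Theorem 2**

(a) *Assume all the conditions of Theorem 1(b) except (B2′). If $h_0/h\not\to0$, then (1) fails for $\hat r_{h,h_0}$.*

(b) *There is an example that satisfies all the conditions of Theorem 1(b) except (K2′), and in which (1) fails for $\hat r_{h,h_0}$.*

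*Remark 3* The choice $h=h_0=n^{-3/10}$ satisfies (B1) and (B2), so it contradicts the published statement. The gap is in Lemma 2(i) of Molanes-López and Cao (2008), whose final bound $O(h_0^4/h^2)$ need not be $o(1/(nh))$. Condition (K2′) is used tacitly in that paper, where the bias of $\tilde F_{0n}$ is taken to be $O(h_0^2)$.

## 4 Proofs

Write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\mathbb R)$ and $L^1(\mathbb R)$, and put

$$Y_j=F_0(X_j),\qquad Z_j=F_{0n}(X_j),\qquad r_h=K_h*r,\qquad \Lambda=K_h*K_h.$$

The function $\Lambda$ is an even density on $[-2h,2h]$ with maximum $\Lambda(0)=C(K)/h$.

The remaining notation is needed only for the smoothed estimator. Let $\zeta$ have density $M$ and be independent of the data. Let $b=E\tilde F_{0n}-F_0$, and let $Q$ be the quantile function of $F_0$. Since $Y_j$ has a density, it almost surely avoids $0$, $1$ and the countably many levels at which $F_0$ is flat. Hence $X_j=Q(Y_j)$ almost surely. For a bounded function $G$, define

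$$TG(t)=\int_0^1K_h'(t-u)\,G(Q(u))\,r(u)\,du .$$

Part (a) of Theorem 1 rests on Lemma 1, and part (b) on Lemmas 2 and 3.

**Lemma 1** *Under the conditions of Theorem 1(a),*

(i) $E\,r_h(Z_1)=\int r_hr+O(n^{-1})$;

(ii) $E\,\Lambda(Z_1-Z_2)=C(r_h)+\dfrac{C(r)C(K)}{nh}+O\big(n^{-1}+(nh)^{-2}\big)$;

(iii) $E\int_{\mathbb R\setminus[0,1]}\hat r_h^2=O(h^2/m+h^5)$.

**Lemma 2** *Under (F2), (R1), (K1), (K2) and (K2′), the density $f_0$ is bounded, $\sup|b|=O(h_0^2)$ and $\|Tb\|^2=O(h_0^4/h)$.*

**Lemma 3** *Under the conditions of Theorem 1(b), $E\|\hat r_{h,h_0}-\hat r_h\|^2=o(1/(nh))$.*

*Proof of Theorem 1* The $Z_j$ are exchangeable, so expanding the square gives

$$E\|\hat r_h-r\|^2=\frac{C(K)}{mh}+\Big(1-\frac1m\Big)E\,\Lambda(Z_1-Z_2)-2E\,r_h(Z_1)+C(r).$$

By Lemma 1(i) and (ii), this equals

$$\frac{C(K)}{mh}+\frac{C(r)C(K)}{nh}+\|r_h-r\|^2+O\big(n^{-1}+(nh)^{-2}\big).$$

Taylor's formula shows that $h^{-2}(r_h-r)\to\frac12d_Kr''$ uniformly, with supports in a fixed interval. By Lemma 1(iii), the part of the integral outside $[0,1]$ is negligible. This proves (a).

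By Lemma 3 and the triangle inequality, the square roots of the two MISEs differ by $o((nh)^{-1/2})$. Hence (b) follows from (a). □

*Proof of Lemma 1* (i) Given $X_1$, the variable $Z_1$ has mean $Y_1$ and variance at most $1/n$. Since $\sup|r_h''|\le\sup|r''|$, Taylor's formula gives $E\,r_h(Z_1)=E\,r_h(Y_1)+O(n^{-1})$.

(ii) Let $a(v)=\int r(u)r(u+v)\,du$ be the density of $Y_1-Y_2$. It is even and of class $C^2$, it vanishes outside $(-1,1)$, and $a(0)=C(r)$.

The variable $n|Z_1-Z_2|$ counts the $X_{0i}$ lying between $X_1$ and $X_2$. Given these two points, it is binomial with parameters $n$ and $|Y_1-Y_2|$. Thus, for $0\le k\le n$,

$$P\big(n|Z_1-Z_2|=k\big)=2\int_0^1\binom nk v^k(1-v)^{n-k}a(v)\,dv=\frac{2}{n+1}\,E\,a(B_k),$$

where $B_k$ has the Beta$(k+1,n-k+1)$ law. The mean of $B_k$ is within $1/n$ of $k/n$, and its variance is at most $1/n$. By Taylor's formula, uniformly in $k$,

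$$P\big(n|Z_1-Z_2|=k\big)=\frac2n\,a\Big(\frac kn\Big)+O(n^{-2}).\tag{2}$$

For $k\ge1$ this mass is shared by the two points $\pm k/n$. For $k=0$ all of it sits at the origin.

Put $\psi=a\Lambda$, which is even. Since $\sum_{k\ge0}\Lambda(k/n)\le(2nh+1)\Lambda(0)=O(n)$, formula (2) gives

$$E\,\Lambda(Z_1-Z_2)=\frac2n\sum_{k\ge0}\psi\Big(\frac kn\Big)+O(n^{-1})=\frac{\psi(0)}n+\frac1n\sum_{k\in\mathbb Z}\psi\Big(\frac kn\Big)+O(n^{-1}).$$

The first term on the right is $C(r)C(K)/(nh)$. The second is the trapezoidal rule for $\int\psi=E\,\Lambda(Y_1-Y_2)=C(r_h)$. Its error is at most $\|\psi''\|_1/(8n^2)$. This is $O((nh)^{-2})$, because $\|\Lambda'\|_1\le\|K_h'\|_1=O(h^{-1})$ and $\|\Lambda''\|_1\le\|K_h'\|_1^2$.

(iii) Let $U$ be the $\lceil nh\rceil$-th smallest of the uniform variables $F_0(X_{0i})$. Its beta law gives $EU^\ell=O(h^\ell)$ for each fixed integer $\ell\ge1$.

Only the terms with $Z_j<h$ contribute to $\hat r_h$ on $(-\infty,0)$, and these have $Y_j\le U$. Let $N$ be the number of indices with $Y_j\le U$. Given the first sample, $N$ is binomial with parameters $m$ and $p=R(U)$. By (R1), $p\le U^3\sup|r''|$. Therefore

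$$E\int_{-\infty}^0\hat r_h^2\le\frac{C(K)}h\,E\Big(\frac Nm\Big)^2\le\frac{C(K)}h\Big(\frac{Ep}m+Ep^2\Big)=O\Big(\frac{h^2}m+h^5\Big).$$

The interval $(1,\infty)$ is symmetric. □

*Proof of Lemma 2* We first show that $g=f_0'|f_0'|$ has bounded variation. The argument uses nonnegativity in the manner of Glaeser (1963); see also Korobenko and Sawyer (2021, Sect. 4).

Let $L=\sup|f_0'''|>0$. If $f_0''(x)<0$, put $s=3|f_0''(x)|/L$. Taylor's formula at one of the points $x\pm s$ gives

$$0\le f_0(x)-s|f_0'(x)|-\tfrac12s^2|f_0''(x)|+\tfrac16Ls^3=f_0(x)-\tfrac3L\,|f_0'(x)f_0''(x)|.$$

Hence $g'=2|f_0'|f_0''\ge-\frac23Lf_0$ everywhere, and the negative variation of $g$ is at most $\frac23L$. As $f_0$ is integrable, $g$ tends to zero along suitable sequences going to $-\infty$ and to $+\infty$. Its positive and negative variations are therefore equal, so its total variation $\mathrm{TV}(g)$ is finite. In particular $f_0'$ is bounded, and so is the Lipschitz density $f_0$.

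By the symmetry of $M$,

$$b(x)=E\,F_0(x+h_0\zeta)-F_0(x)=h_0^2\int_0^1(1-\theta)\,E\big[\zeta^2f_0'(x+\theta h_0\zeta)\big]\,d\theta .$$

This gives $\sup|b|=O(h_0^2)$. By Minkowski's inequality, it remains to prove that $\|K_h'*\phi\|^2=O(1/h)$ uniformly in $y$, where $\phi(u)=r(u)f_0'(Q(u)+y)$ on $(0,1)$ and $\phi=0$ elsewhere.

Since $Q$ is monotone, $\phi|\phi|=r^2\,g(Q+y)$ has total variation bounded uniformly in $y$. The inequality $(\alpha-\beta)^2\le2\big|\alpha|\alpha|-\beta|\beta|\big|$ then yields

$$\|\phi(\cdot-s)-\phi\|^2\le2|s|\,\mathrm{TV}(\phi|\phi|)=O(|s|).$$

Finally, $\int K_h'=0$, so

$$\|K_h'*\phi\|\le\|K_h'\|_1\sup_{|s|\le h}\|\phi(\cdot-s)-\phi\|=O(h^{-1/2}).\qquad\square$$

*Proof of Lemma 3* Let $D=\tilde F_{0n}-F_{0n}$ and $D_j=D(X_j)$. For each $x$, $D(x)$ is an average of $n$ independent copies of a variable $\eta$ with $|\eta|\le1$, $E\eta=b(x)$ and

$$E\eta^2\le E|\eta|\le P\big(|X_0-x|\le h_0|\zeta|\big)\le2h_0\,E|\zeta|\,\sup f_0 .$$

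Consequently, uniformly in $x$,

$$\operatorname{Var}D(x)=O(h_0/n),\qquad E\,D(x)^4=O\big(h_0^8+h_0^2n^{-2}+h_0n^{-3}\big).$$

Thus $ED_j^4=o(h^8)$ by (B1) and (B2′), and $ED_j^4=O(n^{-2})$ by (B2). Also $E(Z_j-Y_j)^4=O(n^{-2})$, by the binomial law.

Now write

$$K_h(\cdot-Z_j-D_j)-K_h(\cdot-Z_j)=-D_jK_h'(\cdot-Y_j)+\varepsilon_j .$$

Since $\|K_h'(\cdot-z)-K_h'(\cdot-y)\|\le|z-y|\,\|K_h''\|$, we have

$$\|\varepsilon_j\|\le\|K_h''\|\,|D_j|\,\big(|Z_j-Y_j|+|D_j|\big).$$

The Cauchy–Schwarz inequality gives $E\|\varepsilon_j\|^2=O(h^{-5})\,o(h^4)\,O(n^{-1})=o(1/(nh))$. By convexity, the same bound holds for the average of the $\varepsilon_j$.

Given the first sample, the functions $D_jK_h'(\cdot-Y_j)$ are independent with common mean $TD$. Moreover $ED=b$. Their average $S$ therefore satisfies

$$E\|S\|^2\le\frac{\|K_h'\|^2ED_1^2}m+\|Tb\|^2+E\|T(D-b)\|^2 .$$

The first term is $o(h/m)$. The second is $O(h_0^4/h)$, by Lemma 2. By Young's inequality, the third is at most

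$$\|K_h'\|_1^2\,C(r)\sup_x\operatorname{Var}D(x)=O\big(h_0/(nh^2)\big).$$

All three are $o(1/(nh))$, the second by (B2) and the third by (B2′). □

This completes the proof of Theorem 1.

*Proof of Theorem 2* (a) Here we use the linearization of Molanes-López and Cao (2008). Pass to a subsequence along which $h_0/h\to c\in(0,\infty]$. Then $h^4=o(1/n)$ by (B2), so (1) would imply

$$nh\,\mathrm{MISE}(\hat r_{h,h_0})\to C(K)/\lambda+C(r)C(K).\tag{3}$$

Put $\Delta=\tilde F_{0n}-F_0$ and $\delta=\sup|\Delta|$. Then $\delta\le\sup|F_{0n}-F_0|+\sup|b|$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $P(\sup|F_{0n}-F_0|>x)\le2e^{-2nx^2}$ for $x>0$ (Massart 1990). With Lemma 2 and (B2), it gives $E\delta^\ell=O(n^{-\ell/2})$ for each fixed $\ell\ge1$.

Given the first sample, $\hat r_{h,h_0}$ is an average of independent terms with mean

$$\rho(t)=\int_0^1K_h\big(t-u-\Delta(Q(u))\big)r(u)\,du=r_h(t)-T\Delta(t)+O\big(h^{-3}\delta^2(h+\delta)\big),$$

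uniformly in $t$. The factor $h+\delta$ appears because the Taylor remainder vanishes for $|t-u|>h+\delta$. By (B1), the error term has mean square $o(1/(nh))$. The squared norms of $r_h-r$ and of $E\,T\Delta=Tb$ are also $o(1/(nh))$. Hence

$$\mathrm{MISE}(\hat r_{h,h_0})\le\frac{C(K)}{mh}+E\int_0^1(\rho-r)^2\le\frac{C(K)}{mh}+\Big\{\Big(\int_0^1\operatorname{Var}T\Delta\Big)^{1/2}+o\big((nh)^{-1/2}\big)\Big\}^2.$$

Let $V=F_0(X_0+h_0\zeta)$, and define $V'$ in the same way from the same $X_0$ and an independent copy $\zeta'$ of $\zeta$. Then $\tilde F_{0n}(Q(u))$ is an average of $n$ independent copies of $P(V<u\mid X_0)$. Integration by parts gives

$$\int_V^1K_h'(t-u)r(u)\,du=r(V)K_h(t-V)+O(1),$$

where the last term is at most $\sup|r'|$ in absolute value. Up to a nonrandom function, $T\Delta(t)$ is thus an average of $n$ independent copies of $E[r(V)K_h(t-V)\mid X_0]+O(1)$. Bounding variances by second moments, we obtain

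$$nh\int_0^1\operatorname{Var}T\Delta\le E\Big[r(V)r(V')\,(K*K)\Big(\frac{V-V'}h\Big)\Big]+O(h^{1/2}).$$

Almost surely, $V$ and $V'$ tend to $F_0(X_0)$, and $(V-V')/h$ tends to $cf_0(X_0)(\zeta-\zeta')$, which is nonzero and may be infinite. The function $K*K$ vanishes at infinity, and by the Cauchy–Schwarz inequality it is strictly less than $C(K)$ away from the origin. By dominated convergence, the expectation has a limit strictly less than $C(K)\,E\,r(F_0(X_0))^2=C(K)C(r)$. This contradicts (3).

(b) Let $f_0$ and $M$ be the standard Cauchy density, and let $f$ be a smooth density supported in $[1,2]$. Take any $K$ satisfying (K1), and let $m=n$, $h=n^{-1/5}$ and $h_0=n^{-1/3}$. All the conditions except (K2′) hold.

Here $E\tilde F_{0n}(x)=F_0(x/(1+h_0))$. Hence $\tilde Z=\tilde F_{0n}(X_1)$ satisfies $E\tilde Z\le EY_1-\gamma h_0$ for some constant $\gamma>0$. Chebyshev's inequality gives $P(\tilde Z<h)=O(1/n)$. For $z\in[0,1]$ we have $\int_0^1tK_h(t-z)\,dt\le z+h\,1_{\{z<h\}}$, and therefore

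$$E\int_0^1t\,\big(\hat r_{h,h_0}(t)-r(t)\big)\,dt\le-\gamma h_0+O(1/n).$$

By the Cauchy–Schwarz inequality, $\mathrm{MISE}(\hat r_{h,h_0})\ge\gamma^2n^{-2/3}$ for large $n$. The right-hand side of (1) is only $O(n^{-4/5})$. □
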